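# Worst-Case Complexity of the Length–Clearance Pareto Front in Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path length and obstacle clearance are a standard pair of competing objectives in motion planning. On a roadmap their Pareto front has at most one point per edge, and in simple workspaces it can be written down by hand. We ask how many homotopy classes the exact front can involve, for a point robot that moves between two given points with no curvature bound. For planar obstacles made of $n$ points, segments and triangles, we prove that the worst case is $n^{\Theta(\log n)}$. The front always lies on $n^{O(\log n)}$ points and convex analytic arcs, each realized within one homotopy class. Conversely, $n$ point obstacles can force $n^{\Omega(\log n)}$ classes and as many corners. In three dimensions, $n$ triangles can force $2^{\Omega(n)}$ classes. The lower bounds concern the exact front and do not restrict approximation of the costs to a fixed tolerance.

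## I. Introduction

Short paths graze obstacles, and safe paths make detours. A planner that presents this trade-off to a user must describe the *Pareto front* of length against clearance. Razzaq, Theurkauf, Ahmed and Lahijanian [1] use this pair of objectives as the main benchmark for their multi-objective kinodynamic planners. They compute the true front analytically in two simple workspaces, and their notion of Pareto-completeness asks for a trajectory close to every robust Pareto-optimal one. Both features raise the same question: *how many different ways around $n$ obstacles can the front require?*

On a graph the front is small. The clearance of a path equals that of one of its edges, so there are no more Pareto-optimal cost vectors than edges [2]. This argument fails in a continuous workspace. Every route lengthens at its own rate as the required clearance grows, so one route can overtake another while both remain open.

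Geometric algorithms handle any single clearance efficiently. Chew [3] computes a shortest path for a disc in polynomial time, and the visibility–Voronoi complex of Wein, van den Berg and Halperin [4] supports queries for every clearance. Two papers on the whole front are closest to ours. Sakcak and LaValle [5] show that the Pareto set is uncountable even for point and disc obstacles. They give a complete algorithm for the front, together with a finite data structure representing all Pareto-optimal paths. Davoodi, Rouhani and Sanisales [6] find the Pareto-optimal paths in $O(n^3\log n)$ time when length is measured in the Manhattan metric, which gives a $(\sqrt2,1)$-approximation for Euclidean length. For the number of pieces of the Euclidean front, we know of no earlier superpolynomial lower bound or subexponential upper bound.

A related count is known for graphs whose edge weights are affine in a parameter. The shortest-path cost then has $n^{O(\log n)}$ pieces, by an argument of Gusfield [7]. Carstensen [8] and Mulmuley and Shah [9] proved a matching lower bound, and Gajjar and Radhakrishnan [10] extended it to planar graphs. These results do not transfer directly. Our lengths are transcendental functions of the clearance, and they are dictated by the geometry.

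In this work, we determine the planar worst case up to the constant in the exponent and show that it is exceeded in space. Our contributions are threefold:

- **Planar upper bound.** For $n$ points, segments and triangles, $n^{O(\log n)}$ homotopy classes realize the whole front (Theorem 1).
- **Planar lower bound.** Already $n$ point obstacles can require $n^{\Omega(\log n)}$ classes and produce as many corners (Theorem 2). Hence no polynomial-time algorithm can list the analytic pieces of the Euclidean front. Implicit representations such as [4] are not affected.
- **Spatial lower bound.** In $\mathbb R^3$, $n$ triangles can require $2^{\Omega(n)}$ classes (Theorem 3).

All proofs are collected in the appendix.

## II. Problem Formulation

**Definition 1 (Workspace).** A workspace of size $n$ in $\mathbb R^d$, $d\in\{2,3\}$, consists of an obstacle set $\mathcal O$ and two distinct points $s,t$ in the same component of $\mathbb R^d\setminus\mathcal O$. The set $\mathcal O$ is a nonempty union of at most $n$ *primitives*, each a point, a closed segment or a closed triangle.

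**Definition 2 (Path costs).** A path $\gamma$ is a rectifiable curve from $s$ to $t$ that avoids $\mathcal O$. Its Euclidean length is $\operatorname{len}\gamma$, and its clearance $\operatorname{clr}\gamma$ is its distance from $\mathcal O$. Homotopies are taken in $\mathbb R^d\setminus\mathcal O$ with fixed endpoints.

**Definition 3 (Pareto front).** A path is Pareto-optimal if no path improves one of length and clearance without worsening the other. The front is the set of pairs $(\operatorname{clr}\gamma,\operatorname{len}\gamma)$ over all Pareto-optimal $\gamma$.

These are the PathLength and MaxMinClearance objectives of [1]. For $r>0$, let
$$L(r)=\min\{\operatorname{len}\gamma:\operatorname{clr}\gamma\ge r\},$$
with $L(r)=\infty$ if no such path exists. The minimum is attained by the Arzelà–Ascoli theorem, and $L$ is nondecreasing. The front consists of the points $(r,L(r))$ such that $L(r')>L(r)$ for all $r'>r$.

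**Definition 4 (Class number).** The class number of a workspace is the least size of a set of homotopy classes whose paths attain every point of the front.

**Problem 1.** Determine the largest class number of a workspace of size $n$.

Shortest planar paths consist of finitely many segments and circular arcs. A double integrator that starts at rest and can accelerate in every direction traces such a path by moving slowly. Our planar results therefore also hold for this model, which is the one used for the length–clearance experiments of [1], when the goal is a position.

*Approach Overview.* For the upper bound, we show that the length functions of two routes cross only polynomially often, and then apply Gusfield's doubling argument. For the planar lower bound, we build a slalom whose length and rate of lengthening can be set independently, and use it to simulate a parametric planar graph. In space, slightly tilted doors let a taut path add up the binary choices that it has made.

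## III. Preliminaries

### A. Tangent Paths in the Plane

A *signed vertex* is a point $v$ with a sign $\sigma_v=\pm1$, where $+1$ means that the path keeps $v$ on its right. We give $s$ and $t$ the sign $0$.

Let $e=(u,v)$ be an ordered pair of signed vertices at distinct positions. Let $d_e$ and $\alpha_e$ be the length and direction of $v-u$, and put $\kappa_e=\sigma_v-\sigma_u$. When $|\kappa_e|r<d_e$, define
$$\theta_e(r)=\alpha_e+\arcsin(\kappa_er/d_e),\qquad \nu_e=(-\sin\theta_e,\cos\theta_e).$$
The *tangent* of $e$ is the segment from $u+\sigma_ur\nu_e$ to $v+\sigma_vr\nu_e$. It has direction $\theta_e$ and length $\sqrt{d_e^2-\kappa_e^2r^2}$.

A sequence of signed vertices from $s$ to $t$ determines a *tangent path*. Consecutive tangents $e,e'$ are joined by an arc of radius $r$ about their common vertex $v$, clockwise if $\sigma_v=+1$ and counterclockwise otherwise. The angle of this arc is
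$$\beta_v=\sigma_v(\theta_e-\theta_{e'})+2\pi j_v\in[0,2\pi),\qquad j_v\in\mathbb Z.$$
Collecting the terms of each tangent, the path has length
$$\sum_e\psi_e(r)+2\pi r\sum_vj_v,\qquad \psi_e(r)=\sqrt{d_e^2-\kappa_e^2r^2}+\kappa_er\,\theta_e(r).\tag{1}$$
Differentiation gives
$$\psi_e'(r)=\kappa_e\theta_e(r),\qquad \psi_e''(r)=\frac{\kappa_e^2}{\sqrt{d_e^2-\kappa_e^2r^2}}.\tag{2}$$
While the $j_v$ stay fixed, the derivative of the length is therefore the total turning angle $\sum_v\beta_v$.

We use two standard facts.

**Proposition 1 (see [3], [4]).** Suppose that $r$ is neither the distance from $s$ or $t$ to a primitive nor half the distance between two primitives. Then every shortest planar path of clearance at least $r$ is a tangent path whose signed vertices, other than $s$ and $t$, are vertices of primitives.

**Proposition 2 ([11], [12, Prop. II.1.4]).** The intrinsic metric of a closed planar Jordan domain with piecewise smooth boundary is CAT(0). In particular, every locally shortest curve in it is a shortest curve between its endpoints.

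### B. Parametric Shortest Paths

**Proposition 3 ([10, Thm. 1 and Sec. 1.1]).** For every $k\ge4$ there is a plane directed acyclic graph on $k$ vertices with the following properties. Its source and sink lie on a common face, its edge weights are affine in $\lambda$, and the least source–sink weight has $k^{\Omega(\log k)}$ linear pieces as a function of $\lambda$.

## IV. Upper Bound in the Plane

The difference of two lengths of the form (1) contains many square roots and arcsines. By (2), two differentiations remove the arcsines. What remains obeys a classical zero bound of Descartes type, whose short proof we include.

**Lemma 1.** Let $D_1,\dots,D_k$ be distinct positive numbers, and let $I$ be an open interval contained in every $(0,D_i)$. Suppose that $f\not\equiv0$ and
$$f''(r)=\sum_{i=1}^kc_i\,(D_i^2-r^2)^{-1/2}\quad\text{on }I$$
for real constants $c_i$. Then $f$ has at most $k+1$ zeros in $I$.

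**Theorem 1 (Planar upper bound).** In a planar workspace of size $n\ge2$, the interval $\{r>0:L(r)<\infty\}$ can be partitioned into $n^{O(\log n)}$ points and open intervals. On each of the open intervals:

1. a single sequence of signed vertices gives a shortest path for every $r$, and these paths are homotopic;
2. $L$ is real-analytic and convex.

In particular, the class number is $n^{O(\log n)}$.

Appendices A and B contain the proofs.

## V. Lower Bound in the Plane

### A. Diagonal Networks

A *network* with columns $0,\dots,m$ is a set of *sites* $(i,j)\in\mathbb Z^2$ with $0\le i\le m$, $|j|\le m$ and $i+j$ even. Column $0$ contains only $(0,0)$, and column $m$ contains only one site, $(m,j_m)$. A *route* $P$ selects one site in each column so that consecutive values of $j$ differ by $\pm1$.

Each site $v$ has a weight $a_v+b_v\lambda$. Write $w_P(\lambda)$ for the total weight of $P$, and put $W=\min_Pw_P$.

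**Lemma 2.** For every $k\ge4$ there is a network with $m=O(k^2)$ for which $W$ has $k^{\Omega(\log k)}$ linear pieces on $[0,1]$.

This is a redrawing of Proposition 3, carried out in Appendix C.

### B. The Workspace of a Network

Put $H=20(m+1)$ and $X_i=i(2H+4)$. Take
$$s=(-2H,0),\qquad t=(X_m+4+2H,\;j_mH)$$
inside the box $[-3H,\,X_m+4+3H]\times[-(m+1)H,\,(m+1)H]$. Column $i$ consists of five vertical walls across the box, at $x=X_i,\dots,X_i+4$.

Each site $v=(i,j)$ has parameters $p_v,q_v$ with $|p_v-1|,|q_v-2|\le1/10$. It has one signed *corner* on each wall of its column. Relative to the point $(X_i,jH)$, the corners are as follows.

| Corner | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Position | $(0,0)$ | $(1,-p_v)$ | $(2,0)$ | $(3,-q_v)$ | $(4,0)$ |
| Sign | $+$ | $-$ | $+$ | $-$ | $+$ |

At each corner we cut a *door* out of the wall. It is the open unit interval directly above a $+$ corner or directly below a $-$ corner. Let $Z$ be the union of the remaining wall segments and the boundary of the box.

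A curve from $s$ to $t$ *follows* a route $P$ if it avoids $Z$ and meets only doors of sites of $P$. Put
$$\Lambda=4H+m\sqrt5\,H+10(m+1).$$

**Lemma 3.**

(a) Every curve from $s$ to $t$ that avoids $Z$ and has length at most $\Lambda$ follows a route.

(b) Two curves that follow different routes form a loop with winding number $\pm1$ about every point of some wall segment of $Z$.

Let $\Gamma_P$ be the polygon through $s$, the corners of $P$ and $t$. Let $\Gamma_P(r)$ be the tangent path with the same signed vertices, and let $\ell_P(r)$ be its length. Define
$$\chi(p,r)=\sqrt{1+p^2-4r^2}+2r\Big(\arctan p+\arcsin\frac{2r}{\sqrt{1+p^2}}\Big),$$
$$\varphi(p,q,r)=2\chi(p,r)+2\chi(q,r).$$

**Lemma 4.** There is an absolute constant $\bar r>0$ such that the following hold for every route $P$ and all $0<r\le\bar r$.

(a) The curve $\Gamma_P(r)$ follows $P$ and has distance at least $r$ from $Z$. Moreover, $\ell_P'(r)>0$ and
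$$\ell_P(r)=A(r)+\sum_{v\in P}\varphi(p_v,q_v,r)\le\Lambda-1,\tag{3}$$
where $A$ is analytic and depends on neither $P$ nor the site parameters.

(b) Every curve that follows $P$ and has distance at least $r$ from the corners has length at least $\ell_P(r)$.

Appendices D and E contain the proofs.

### C. Programming the Weights

A site contributes a length and a rate of lengthening, which we record as
$$\Phi_r(p,q)=\big(\varphi(p,q,r),\ \partial_r\varphi(p,q,r)\big).$$
At $r=0$,
$$\Phi_0(p,q)=\big(2\sqrt{1+p^2}+2\sqrt{1+q^2},\ 4\arctan p+4\arctan q\big).$$
Its Jacobian determinant at $(1,2)$ is $4\sqrt2/5-8/\sqrt5\ne0$. By continuity, we can fix an absolute constant $r_0\in(0,\bar r/2)$ such that both $\Phi_0$ and $\Phi_{r_0}$ are local diffeomorphisms at $(1,2)$. The two contributions of each site can thus be adjusted independently, and the clearance can take the role of $\lambda$.

**Theorem 2 (Planar lower bound).** For every sufficiently large $n$, there is a planar workspace whose obstacle set consists of at most $n$ points, together with clearances $r_1<\dots<r_K$, where $K=n^{\Omega(\log n)}$, such that:

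1. $(r,L(r))$ is on the front for every $r\in[r_1,r_K]$;
2. paths attaining $(r_i,L(r_i))$ for different $i$ are not homotopic, so the class number is at least $K$;
3. $L$ is non-differentiable somewhere in each $(r_i,r_{i+1})$;
4. none of these $K$ points minimizes a weighted sum $\omega_1\operatorname{len}-\,\omega_2\operatorname{clr}$ with $\omega_1,\omega_2\ge0$ not both zero.

The proof is in Appendix F. There all $r_i$ exceed $r_0$, so a path within Fréchet distance $r_0$ of one of the $K$ optimal paths is homotopic to it. Consider a planner that must return a path within distance $\delta\le r_0$ of every Pareto-optimal path of clearance above $\delta$. This is the geometric counterpart of Pareto-completeness in [1]. Such a planner must return $n^{\Omega(\log n)}$ paths.

## VI. Lower Bound in Space

In space a path can slide along an obstacle edge, and this couples choices made far apart. Canny and Reif [13] encoded binary strings in such lateral displacements to prove that spatial shortest paths are NP-hard. We borrow that idea. Our construction makes the length quadratic in the encoded integer and the total turning linear in it.

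Take the network with $m=2k$ whose even columns contain only $(i,0)$ and whose odd columns contain $(i,\pm1)$. Let $u_l=(2l-1,1)$ for $l=1,\dots,k$. Routes correspond bijectively to the integers
$$N(P)=\sum_{u_l\in P}2^{l-1}\in\{0,\dots,2^k-1\}.$$

Put $D=\sqrt2+\sqrt5$ and $f_l=2^{l-1}/D$. Fix $\mu>0$ small, depending on $k$. For small $\tau\ge0$, choose the parameters of $u_l$ near $(1,2)$ so that
$$\Phi_0(p,q)=\Phi_0(1,2)+\big(\tfrac12\tau^2Df_l^2,\ -\mu2^{l-1}\big).\tag{4}$$
All other sites have parameters $(1,2)$. At $\tau=0$, equations (2) and (3) show that all polygons $\Gamma_P$ have the same length $\ell_0$. Their total turning angles are
$$\Theta_P=\Theta-\mu N(P)$$
for a constant $\Theta$.

Extrude $Z$ over $-1\le z\le1$, add a floor and a ceiling, and keep $s,t$ at $z=0$. Then shear each door within its wall by $(y,z)\mapsto(y+\tau gz,\,z)$, with a coefficient $g$ chosen as follows. Let $\alpha^-,\alpha^+$ be the directions, at $\tau=0$, of the polygon edges before and after the door's corner. We require
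$$g\,(\sin\alpha^--\sin\alpha^+)=\begin{cases}f_l&\text{at corner 2 of }u_l,\\-f_l&\text{at corner 4 of }u_l,\end{cases}\tag{5}$$
and set $g=0$ at all other corners. The resulting obstacle set is a union of $O(k)$ triangles.

Each corner has become an edge of a door. We call the line containing this edge a *jamb*. Let $M_P(\tau)$ be the least length of a polygon from $s$ to $t$ with one vertex on each jamb of $P$, in order. Let $L_P(r,\tau)$ be the infimum of the lengths of paths of clearance at least $r$ that meet only doors of $P$.

**Lemma 5.** As $\tau\to0$,
$$M_P(\tau)=\ell_0+\tau^2\frac{N(P)^2}{2\ell_0}+o(\tau^2),$$
and the minimizing polygons converge to the polygon $\Gamma_P$ for $\tau=0$, placed in the plane $z=0$.

**Lemma 6.** As $(r,\tau)\to(0,0)$ with $r>0$,
$$L_P(r,\tau)=M_P(\tau)+r\,\Theta_P+o(r).$$

When $r$ is of order $\tau^2$, the quadratic and linear terms compete, and each value of $N(P)$ is optimal in turn.

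**Theorem 3 (Spatial lower bound).** For every $k\ge1$, there is a workspace of $O(k)$ triangles in $\mathbb R^3$ whose class number is at least $2^k$.

Appendices G–I contain the proofs.

## VII. Conclusion

The length–clearance front has linear size on a graph. In a planar workspace its worst-case class number is $n^{\Theta(\log n)}$, and in space the worst case is at least exponential.

Both lower bounds use finely tuned coordinates and place the class changes in a short range of clearances. They limit exact descriptions of the front and planners that must reproduce every optimal route. They do not limit approximation of the costs to a fixed tolerance.

We leave open the constant in the planar exponent, an upper bound in space, and the effect of randomly perturbing the obstacles. We also do not know whether a curvature bound, as for a car-like robot, allows exponentially many classes in the plane.

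## Appendix

### A. Proof for Lemma 1

We claim that for $a>0$ and distinct $E_1,\dots,E_k$, a nontrivial combination $\sum_ic_i(E_i-x)^{-a}$ has at most $k-1$ zeros on $x<\min_iE_i$. We use induction on $k$, for all $a$ at once, and may assume that every $c_i$ is nonzero. The case $k=1$ is clear.

For $k>1$, multiply by $(E_k-x)^a$ and differentiate. The result is
$$a(E_k-x)^{a-1}\sum_{i<k}c_i(E_k-E_i)(E_i-x)^{-a-1}.$$
By induction this has at most $k-2$ zeros, and Rolle's theorem proves the claim.

Now take $x=r^2$, $E_i=D_i^2$ and $a=1/2$. If some $c_i\ne0$, then $f''$ has at most $k-1$ zeros, so $f$ has at most $k+1$. Otherwise $f$ is affine and has at most one zero. ∎

### B. Proof for Theorem 1

*Step 1: Fixing a graph.* There are $O(n)$ signed vertices, $O(n^2)$ tangents, and $O(n^3)$ arcs between consecutive tangents. Consider the following conditions on $r$:

- a given tangent exists;
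- a given tangent or arc has distance at least $r$ from a given primitive;
- a given arc has angle zero.

There are $O(n^4)$ such conditions. Each is a first-order formula of bounded size over the ordered field of reals, with the coordinates as parameters. By quantifier elimination, each holds on a union of $O(1)$ points and intervals.

Cut the $r$-axis at all their endpoints and at the $O(n^2)$ values excluded in Proposition 1. Let $I$ be one of the $O(n^4)$ resulting open intervals. No condition changes on $I$. Since the angle of an arc is either always zero or never zero on $I$, its integer $j_v$ is constant there.

Call a tangent or arc *free* if its distance from $\mathcal O$ is at least $r$. Form a directed graph whose nodes are the free tangents, a source and a sink. It has $M=O(n^2)$ nodes and the following edges:

- from the source to each tangent leaving $s$, with weight $0$;
- from $e=(u,v)$ to $e'=(v,w)$, where $v$ is an obstacle vertex and the arc between them is free, with weight $\psi_e(r)+2\pi j_vr$;
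- from each tangent $e$ ending at $t$ to the sink, with weight $\psi_e(r)$.

By (1), every source–sink walk describes a path of clearance at least $r$, and its weight is the length of that path. By Proposition 1, every shortest path arises in this way, and it repeats no node. So $L(r)$ is the least weight of a source–sink walk with at most $M$ edges.

*Step 2: Crossings.* By (2), the difference of the weights of any two walks has a second derivative of the form in Lemma 1. The $D_i$ are the distinct values of $d_e/|\kappa_e|$ over the nodes with $\kappa_e\ne0$. Hence two walk weights either coincide on $I$ or agree in at most $M+1$ points.

*Step 3: Doubling.* This step is Gusfield's argument [7], [10]. Let $B_j$ be the least integer with the following property. For every ordered pair of nodes, $I$ can be cut into at most $B_j$ open subintervals, on each of which one walk is optimal among the walks of at most $2^j$ edges joining the pair, if any exist. Then $B_0=1$.

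A walk of at most $2^{j+1}$ edges from $a$ to $b$ splits at some node $c$ into two walks of at most $2^j$ edges. Superimpose the partitions for $(a,c)$ and $(c,b)$ over all $c$. This gives at most $2MB_j$ intervals, each with at most $M$ fixed candidate walks. By Step 2, at most $M^2(M+1)$ further cuts in each interval make one candidate optimal between consecutive cuts. Therefore
$$B_{j+1}\le2MB_j\big(1+M^2(M+1)\big).$$
Taking $j=\lceil\log_2M\rceil$ gives $n^{O(\log n)}$ subintervals of $I$.

On each subinterval where $L$ is finite, one tangent path is shortest. It moves continuously with $r$ and avoids $\mathcal O$, so its homotopy class is constant. Its length is analytic and convex by (1) and (2). Each cut point requires at most one more class. Summing over the intervals $I$ completes the proof. ∎

### C. Proof for Lemma 2

Take the graph of Proposition 3 and delete everything that lies on no source–sink path. The result is a planar $st$-graph, so it has a plane straight-line drawing with all edges directed left to right [14]. Subdivide the edges along the vertical lines through all vertices, giving each original weight to one of its parts and weight zero to the others.

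We obtain $O(k)$ levels and $O(k^2)$ edges, each joining consecutive levels. The edges between two levels are ordered from bottom to top, and both their tails and their heads are nondecreasing in this order.

Assign distinct real heights to the edges, level by level. The edges leaving the source receive increasing heights. At a later level, the incoming edges of a vertex form a consecutive block among the edges entering that level. Give its outgoing edges increasing heights just above this block and below the next block. Finally, replace all heights by their ranks.

Represent a vertex of level $i$ by the vertical segment of the square grid in column $i$ that spans the heights of its edges. Direct this segment upward and give its grid edges weight zero. Represent each edge by the rightward unit edge at its height, with its own weight. Segments in one column are disjoint, and on each segment all entries lie below all exits. Thus directed paths from the bottom of the first segment to the top of the last correspond bijectively to source–sink paths, with equal weights.

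For each vertex $x$ of this grid subgraph, create a site $2x$ of weight zero. For each edge $xx'$, create a site $x+x'$ with the weight of that edge. Two sites are at distance one exactly when they come from an incident vertex and edge.

Translate the first site to the origin and apply $(x,y)\mapsto(x+y,\,y-x)$. This gives a network with $m=O(k^2)$ whose routes correspond to the original paths. An affine change of $\lambda$ moves all breakpoints into $(0,1)$. ∎

### D. Proof for Lemma 3

(a) All doors of a site $(i,j)$ lie within $4$ of the height $jH$. This gives four distance bounds.

- Doors in consecutive columns are at least $\sqrt5H-8$ apart, since their values of $j$ differ by an odd integer.
- They are at least $\sqrt{13}H-8$ apart if this integer is not $\pm1$.
- Doors of different sites in one column are at least $2H-8$ apart.
- Every door is at least $2H$ from $s$ and from $t$.

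Suppose that the curve meets doors of two sites in column $i$. It crosses columns $0,\dots,i-1$ in order before the earlier meeting, and columns $i+1,\dots,m$ in order after the later one. So its length is at least
$$4H+m(\sqrt5H-8)+(2H-8).$$
Suppose instead that it meets one site per column but these sites do not form a route. Then its length is at least
$$4H+m(\sqrt5H-8)+(\sqrt{13}-\sqrt5)H.$$
In both cases the last term exceeds $H=20(m+1)$, so the length exceeds $\Lambda$.

(b) There is a wall that one curve meets only in one door, and the other curve meets only in a lower door. Let $o$ be a point of a wall segment between these doors. The first curve avoids the downward ray from $o$, and the second avoids the upward ray. Since $s$ and $t$ lie on opposite sides of the wall, the angles that the two curves sweep about $o$ differ by $2\pi$. ∎

### E. Proof for Lemma 4

(a) The edges of $\Gamma_P$ have slope $0$ at the two ends, slopes $-p_v,p_v,-q_v,q_v$ inside a site, and slope $\pm1/2$ between sites. So $\Gamma_P$ turns clockwise at each $+$ corner and counterclockwise at each $-$ corner, by angles bounded away from zero.

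Every edge has length at least $1$, so $\theta_e(r)=\alpha_e+O(r)$ with an absolute constant. For small $r$, all tangent directions therefore lie in $(-\pi/2,\pi/2)$, all $j_v$ vanish, and all arc angles are positive. In particular, $\ell_P'(r)>0$.

Consider a $+$ corner $c$; the other sign is symmetric. Let $x$ be a point on the arc about $c$ or on an adjacent tangent, and let $\nu$ be the left unit normal of the curve at $x$. Then $\nu\cdot(x-c)=r$, and $\nu$ has positive vertical component. The wall segment ending at $c$ hangs vertically below $c$, so its points $y$ satisfy $\nu\cdot(y-c)\le0$. Hence $|x-y|\ge r$.

Apart from the wall segments that end at its own endpoints, each edge of $\Gamma_P$ has distance at least $0.4$ from $Z$. This holds because doors have width $1$, walls are at least $1$ apart, and slopes are at most $2.1$ in absolute value. Each tangent and arc lies within $r$ of the corresponding edge or corner. So for small $r$ the curve $\Gamma_P(r)$ follows $P$ and has distance at least $r$ from $Z$.

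Now apply (1). An edge between sites has $\kappa_e=0$ and contributes $\sqrt5H$. The four edges inside a site have $\kappa_e=\pm2$ and together contribute $\varphi(p_v,q_v,r)$. Adding the two end edges gives the formula in (3), with
$$A(r)=m\sqrt5H+2\sqrt{4H^2-r^2}+2r\arcsin\frac r{2H}.$$
For small $r$ we have $\varphi\le8$ and $A(r)\le m\sqrt5H+4H+1$, which gives the inequality in (3). Every smallness condition on $r$ used here is absolute.

(b) Let $\gamma$ be such a curve, and close all doors that do not belong to $P$. From the closed box, remove the open discs of radius $r$ about the corners of $P$. Also remove an open neighborhood of the interior walls, thin enough to miss both $\gamma$ and $\Gamma_P(r)$.

What remains is a chain of rooms with one opening between consecutive rooms. It is a closed Jordan domain with piecewise smooth boundary, and it contains both curves. The curve $\Gamma_P(r)$ is $C^1$ and consists of segments and boundary arcs of removed discs, so it is locally shortest. Proposition 2 gives $\operatorname{len}\gamma\ge\ell_P(r)$. ∎

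### F. Proof for Theorem 2

Take the network of Lemma 2, with $k$ large enough that $W$ has $K\ge2$ pieces. Choose $0<\lambda_1<\dots<\lambda_K<1$, one in the interior of each piece. A route that is optimal at $\lambda_i$ has a weight function equal to $W$ on that piece. So routes that are optimal at different $\lambda_i$ have different slopes.

Put $L_*(r)=A(r)+(m+1)\varphi(1,2,r)$. Since $W$ is concave and not affine, it lies strictly above its chord on $(0,1)$. After multiplying all weights by a large constant, we may assume that
$$W(\lambda)+\tfrac12L_*''(r_0)\lambda^2\ \text{ lies strictly above its chord over }[0,1]\text{ at every }\lambda_i.\tag{6}$$

*The workspace.* Let $\eta\in(0,r_0)$ be small. In estimates involving $\eta$, constants may depend on the weighted network. Choose $(p_v,q_v)$ near $(1,2)$ with
$$\Phi_{r_0}(p_v,q_v)=\Phi_{r_0}(1,2)+(\eta^2a_v,\ \eta b_v).$$
Then $(p_v,q_v)=(1,2)+O(\eta)$.

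Let $\mathcal O\subset Z$ be a finite set that contains the endpoints of all wall segments and has a point within $r_0/2$ of every point of $Z$. The set $Z$ has $O(m^2)$ segments and total length $O(m^3)$, and $r_0$ is absolute. So $O(m^3)=O(k^6)$ points suffice, independently of $\eta$. Choosing $k=\Theta(n^{1/6})$ gives $|\mathcal O|\le n$ and $K=n^{\Omega(\log n)}$.

For $r\in[r_0,\bar r]$, a path of clearance at least $r$ from $\mathcal O$ avoids $Z$ and has distance at least $r$ from the corners. Lemmas 3(a) and 4 therefore give
$$L(r)=\min_P\ell_P(r),\tag{7}$$
and every shortest path follows a route that attains this minimum.

*The expansion.* The function $\varphi(p_v,q_v,r)-\varphi(1,2,r)$ has value $\eta^2a_v$ and derivative $\eta b_v$ at $r_0$. Its second derivative is $O(\eta)$ near $r_0$. Let $b_P$ be the slope of $w_P$. By (3) and Taylor's theorem, uniformly for $\lambda\in[0,1]$,
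$$\ell_P(r_0+\eta\lambda)=L_*(r_0+\eta\lambda)+\eta^2w_P(\lambda)+O(\eta^3),\tag{8}$$
$$\ell_P'(r_0+\eta\lambda)=L_*'(r_0+\eta\lambda)+\eta b_P+O(\eta^2).\tag{9}$$
Set $r_i=r_0+\eta\lambda_i$. We verify the four claims for sufficiently small $\eta$.

*Claim 1.* By (7) and Lemma 4(a), $L$ is strictly increasing on $[r_0,\bar r]$. It is nondecreasing everywhere. So $(r,L(r))$ is on the front for all $r\in[r_0,\bar r)$.

*Claim 2.* There are finitely many routes. By (8), a route attaining (7) at $r_i$ also minimizes $w_P(\lambda_i)$. Shortest paths at different $r_i$ therefore follow different routes. Every wall segment contains a point of $\mathcal O$, so these paths are not homotopic, by Lemma 3(b).

*Claim 3.* For each slope $b$, consider the set of $r\in[r_i,r_{i+1}]$ at which some route with $b_P=b$ attains (7). These finitely many closed sets cover the interval. Each endpoint belongs to exactly one of them, and the two endpoints belong to different ones. By connectedness, two of the sets meet at an interior point. There, two functions attaining the minimum have different derivatives, by (9). So $L$ is not differentiable at that point.

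*Claim 4.* By (7) and (8), $L(r_0+\eta\lambda)$ equals an affine function of $\lambda$ plus
$$\eta^2\big(W(\lambda)+\tfrac12L_*''(r_0)\lambda^2\big)+O(\eta^3).$$
By (6), the point $(r_i,L(r_i))$ lies strictly above the chord joining the front points at $r_0$ and $r_0+\eta$. If $\omega_1>0$, one of these two points has a smaller weighted sum. If $\omega_1=0$, the second one does. ∎

### G. Proof for Lemma 5

Number the corners of $P$ by $1,\dots,Q$, and give $s$ and $t$ the indices $0$ and $Q+1$. Let $(x_i,y_i)$ be the planar position of point $i$ at parameter $\tau$. For $\tau>0$, write a point of the $i$th jamb as
$$(x_i,\ y_i+\tau^2g_i\zeta_i,\ \tau\zeta_i),$$
and set $\zeta_i=g_i=0$ for $i\in\{0,Q+1\}$. Put $\Delta_i=\zeta_{i+1}-\zeta_i$.

Let $d_i(\tau)$ be the length of the planar edge from point $i$ to point $i+1$. Let $d_i$ and $\alpha_i$ be its length and direction at $\tau=0$. Both quantities change by $O(\tau^2)$. Uniformly for bounded $\zeta$, the corresponding spatial edge has length
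$$d_i(\tau)+\tau^2\Big[\frac{\Delta_i^2}{2d_i}+(g_{i+1}\zeta_{i+1}-g_i\zeta_i)\sin\alpha_i\Big]+O(\tau^4).$$

Put $F_i=f_l$ on the two edges between corners 2 and 4 of each $u_l\in P$, and $F_i=0$ on all other edges. By (4), these two edges have total length $\sqrt{1+p^2}+\sqrt{1+q^2}=D$ at $\tau=0$. Using (4) once more,
$$\sum_iF_id_i=N(P),\qquad \sum_id_i(\tau)=\ell_0+\frac{\tau^2}2\sum_iF_i^2d_i.$$
Summation by parts and (5) give
$$\sum_i(g_{i+1}\zeta_{i+1}-g_i\zeta_i)\sin\alpha_i=\sum_{i=1}^Qg_i\zeta_i(\sin\alpha_{i-1}-\sin\alpha_i)=-\sum_iF_i\Delta_i.$$
Hence the function $(\text{polygon length}-\ell_0)/\tau^2$ converges, locally uniformly in $\zeta$, to
$$E(\zeta)=\sum_i\frac{(\Delta_i-F_id_i)^2}{2d_i}.$$

These functions are convex in $\zeta$, and $E$ is a strictly convex quadratic. So their minima and minimizers converge to those of $E$.

The only constraint on the $\Delta_i$ is $\sum_i\Delta_i=0$. By the Cauchy–Schwarz inequality and its equality case,
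$$\min E=\frac{(\sum_iF_id_i)^2}{2\sum_id_i}=\frac{N(P)^2}{2\ell_0}.$$
The minimizing $\zeta$ stay bounded, so the minimizing polygons converge to $\Gamma_P$. ∎

### H. Proof for Lemma 6

Throughout, $\Gamma_P$ denotes the polygon for $\tau=0$ in the plane $z=0$. Its turning angles are $\vartheta_1,\dots,\vartheta_Q>0$, with sum $\Theta_P$.

*Step 1: A single jamb.* Let a line $J$ bound a half-plane $\Pi$. Orthogonal projection along $J$ sends $J$ to a point $o$ and $\Pi$ to a ray. Let $x,x'\notin\Pi$ have distances $\rho_1,\rho_2>r$ from $J$ and displacement $h$ along $J$. Suppose that their projections subtend the angle $\pi+\vartheta$ at $o$, with $\vartheta>0$, measured on the side that avoids the ray. For $0\le u\le\min(\rho_1,\rho_2)$, define
$$T(u)=u(\pi+\vartheta)+\sum_{j=1}^2\Big(\sqrt{\rho_j^2-u^2}-u\arccos\frac u{\rho_j}\Big).$$
Then $T(0)=\rho_1+\rho_2$ and
$$T'(u)=\vartheta+\arcsin(u/\rho_1)+\arcsin(u/\rho_2)>0.$$

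Take a curve from $x$ to $x'$ at distance at least $r$ from $\Pi$, and let $u\ge r$ be its distance from $J$. In polar coordinates $(\rho,\phi)$ about $o$, the Cauchy–Schwarz inequality shows that the arclength of its projection satisfies
$$ds\ge\sqrt{1-u^2/\rho^2}\;|d\rho|+u\,|d\phi|.$$
The radius passes from $\rho_1$ to $u$ and then to $\rho_2$, and the angle changes by $\pi+\vartheta$. Integrating, the projection has length at least $T(u)\ge T(r)$. So the curve has length at least
$$G(r)=\sqrt{T(r)^2+h^2}.$$
The tangent–arc–tangent curve around the disc of radius $r$ about $o$, lifted with constant slope along $J$, has length exactly $G(r)$. Unfolding about $J$ also gives
$$G(0)=\min_{y\in J}\big(|x-y|+|y-x'|\big).$$

We apply this with $J$ the $i$th jamb and $\Pi$ the half-plane that extends the wall piece bounded by it. Put $m_0=s$ and $m_Q=t$. For $0<i<Q$, let $m_i$ be the midpoint of the edge of $\Gamma_P$ between corners $i$ and $i+1$.

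Suppose that $(r,\tau)\to0$, $x\to m_{i-1}$ and $x'\to m_i$. Then $h\to0$, $\vartheta\to\vartheta_i$, and $\rho_1,\rho_2$ have positive limits. Writing $G_i$ for the corresponding function, the formula for $T'$ gives
$$G_i(r)=G_i(0)+r\vartheta_i+o(r).\tag{10}$$

*Step 2: Upper bound.* Cut a polygon attaining $M_P(\tau)$ at the midpoints of its edges between consecutive jambs. By Lemma 5, the cut points converge to the $m_i$. The $i$th part has length at least $G_i(0)$. Replace it by the lifted curve of Step 1.

The projection of this curve is $x$-monotone, and the ray is perpendicular to the $x$-axis. The normal-vector argument of Appendix E thus shows that the curve stays at distance at least $r$ from $\Pi$. The curve also converges to the corresponding part of $\Gamma_P$, so its distance from all other obstacles and doors is bounded below. By (10),
$$L_P(r,\tau)\le M_P(\tau)+r\Theta_P+o(r).$$

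*Step 3: Localization.* At $\tau=0$, the polygon $\Gamma_P$ is the unique shortest curve that visits the closures of the doors of $P$ in order. Indeed, the walls lie in distinct parallel planes, so polygon length is a strictly convex function of the crossing points. At $\Gamma_P$ its $z$-derivatives vanish. Its $y$-derivative at corner $i$ is $\sin\alpha_{i-1}-\sin\alpha_i$. This is positive where the door lies above the corner and negative where it lies below. So the first-order optimality conditions hold.

Now take any sequence $(r,\tau)\to0$, and paths $\gamma$ admissible for $L_P(r,\tau)$ with length at most $L_P(r,\tau)+r^2$. Parametrize them on $[0,1]$ with constant speed. By Step 2, their lengths are at most $\ell_0+o(1)$. Every uniform subsequential limit is $\ell_0$-Lipschitz and visits the door closures in order. It is therefore $\Gamma_P$, traversed with constant speed. By the Arzelà–Ascoli theorem, $\gamma\to\Gamma_P$ uniformly.

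*Step 4: Lower bound.* Cut $\gamma$ at the parameter values at which $\Gamma_P$ passes the points $m_i$. The $i$th part has distance at least $r$ from the wall piece bounded by the $i$th jamb. By Step 3, its distance from the rest of $\Pi$ is bounded below. So Step 1 and (10) apply, and
$$\operatorname{len}\gamma\ge\sum_iG_i(0)+r\Theta_P+o(r).$$
The sum is the length of a curve from $s$ to $t$ that visits the jambs in order, so it is at least $M_P(\tau)$. ∎

### I. Proof for Theorem 3

For small $\tau$, the sheared doors of a site $(i,j)$ still satisfy $|y-jH|\le4$. The proof of Lemma 3(a) therefore applies unchanged. Since $\ell_0\le\Lambda-1$, Lemmas 5 and 6 show that for small $r$ and $\tau$ every shortest path meets only the doors of one route. In particular, $L(r)=\min_PL_P(r,\tau)$.

For $j=0,\dots,2^k-1$, put
$$r^{(j)}=\frac{(j+\frac14)\,\tau^2}{\mu\ell_0}.$$
Lemmas 5 and 6, together with $\Theta_P=\Theta-\mu N(P)$, give
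$$L_P(r^{(j)},\tau)=C_j(\tau)+\frac{\tau^2}{2\ell_0}\Big(N(P)-j-\frac14\Big)^2+o(\tau^2),$$
where $C_j(\tau)$ does not depend on $P$. There are finitely many pairs $(P,j)$. So we can fix $\tau>0$ such that, for every $j$, all shortest paths of clearance at least $r^{(j)}$ use the route with $N(P)=j$.

By compactness, one of these shortest paths has the largest clearance, and it is Pareto-optimal. Every path with the same cost vector is again shortest at $r^{(j)}$, so it uses the same route. This gives $2^k$ points of the front, attained only through pairwise different routes.

Two different routes use the two different sites of some odd column. In the first wall of that column, the segment at $y=0$ from floor to ceiling belongs to $\mathcal O$. Any homotopy stays inside the box, so its projection to the plane $z=0$ avoids the projection of this segment. As in Lemma 3(b), the projections of the two paths form a loop with winding number $\pm1$ about that point. The paths are therefore not homotopic, and the class number is at least $2^k$. ∎

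## References

[1] Y. Razzaq, A. Theurkauf, N. Ahmed, and M. Lahijanian. Multi-objective kinodynamic motion planning with asymptotic Pareto optimality. arXiv:2607.15508, 2026.

[2] P. Hansen. Bicriterion path problems. In *Multiple Criteria Decision Making Theory and Application*. Springer, 1980.

[3] L. P. Chew. Planning the shortest path for a disc in $O(n^2\log n)$ time. In *Symposium on Computational Geometry*, 1985.

[4] R. Wein, J. P. van den Berg, and D. Halperin. The visibility–Voronoi complex and its applications. *Computational Geometry*, 36(1), 2007.

[5] B. Sakcak and S. M. LaValle. Complete path planning that simultaneously optimizes length and clearance. In *IEEE International Conference on Robotics and Automation*, 2021.

[6] M. Davoodi, A. Rouhani, and M. Sanisales. Path planning with objectives minimum length and maximum clearance. In *Topics in Theoretical Computer Science*, LNCS 12281, 2020.

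[7] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization*. PhD thesis, University of California, Berkeley, 1980.

[8] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.

[9] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63(2), 2001.

[10] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *IEEE Symposium on Foundations of Computer Science*, 2019. arXiv:1811.05115.

[11] R. L. Bishop. The intrinsic geometry of a Jordan domain. *International Electronic Journal of Geometry*, 1(2), 2008.

[12] M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[13] J. Canny and J. Reif. New lower bound techniques for robot motion planning problems. In *IEEE Symposium on Foundations of Computer Science*, 1987.

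[14] G. Di Battista and R. Tamassia. Algorithms for plane representations of acyclic digraphs. *Theoretical Computer Science*, 61, 1988.
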